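\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cM{{\mathcal M}}
\def\cS{{\mathcal S}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Sph}{{\mathbb S}}
\newcommand{\dist}{{\sf dist}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{On Hoffman's Bound for Rank-Constrained Affine Matrix Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hoffman's error bound for a linear system has one constant for all feasible right-hand sides. This paper determines when that property survives a rank constraint. For real $m\times n$ matrices of rank at most $r$, where $2\le r<n\le m$, it survives in exactly two cases: the kernel of the linear map contains no nonzero matrix of rank at most $2r$, or the range of its adjoint contains no nonzero matrix of rank at most $n-r$. For every other map, no H\"olderian bound with exponent above $1/4$ in the squared residual is uniform in the right-hand side, even near the origin. The value $1/4$ is sharp. For $r=1$ the same dichotomy holds unless $m$ and $n$ are both even and at least $4$. For each of those sizes there are further maps, and their nonzero solution sets are necessarily circles or real projective $3$-spaces. The proof reduces the question to a constant rank condition, which is then analyzed with characteristic classes.
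\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear map $\cA:\R^{m\times n}\to\R^l$ and an integer $r$, with $1\le r<n\le m$, define a family of sets
\[
\cS_b=\{X\in\R^{m\times n}\mid \cA(X)=b,\ \rank(X)\le r\}.
\]
In matrix sensing and matrix completion, $\cA$ is fixed by the design of the experiment, while $b$ changes with the data. We write $\cB$ for the set of all $b$ with $\cS_b\ne\emptyset$, and measure infeasibility by
\[
f_b(X):=\sum_{i=r+1}^n\sigma_i^2(X)+\frac12\|\cA(X)-b\|^2 .
\]

Chen, Sun and Zhang \cite{CSZ} proved that $c\cdot\dist(X,\cS_b)\le f_b(X)^\tau$ on compact sets, with an explicit $\tau$ that depends only on $m,n,r$.\footnote{The sum is printed in \cite{CSZ} with lower limit $n-r+1$. The variational formula used there gives $r+1$.} Under a regularity assumption at infinity, they also obtained the global bound $c\cdot\dist(X,\cS_b)\le f_b(X)^\tau+f_b(X)$. Their exponent is the same for all $b$, but their constant is chosen after $b$. For linear systems, Hoffman's theorem \cite{Hoffman} gives one constant for all feasible right-hand sides. We ask for which maps $\cA$ the constant in the global bound of \cite{CSZ} can be chosen in this way.

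Two sufficient conditions come from established theory:
\begin{itemize}
\item[(I)] $\ker\cA$ contains no nonzero matrix of rank at most $2r$;
\item[(S)] the range of $\cA^*$ contains no nonzero matrix of rank at most $n-r$.
\end{itemize}
Condition (I) says that $\cA$ is injective on the matrices of rank at most $r$. It is the qualitative form of the restricted isometry property \cite{RFP,ENP}. Condition (S) is the transversality condition of \cite{LLM}, imposed at every such matrix. It makes $\cA$ a submersion and every $b$ feasible. These are the analogues of full column rank and full row rank, neither of which is needed in Hoffman's theorem.

Other results concern a fixed feasible set or a neighborhood of one point. Bi and Pan \cite{BiPan} characterize Lipschitzian error bounds for the intersection of a rank constraint with a compact convex set by calmness, and verify it for three classes of sets. Breiding et al.\ \cite{BGMV} prove local stability for generic maps at generic points. Constant rank is a classical sufficient condition for local stability \cite{Janin}, and it has recently been used to compute growth exponents in low-rank problems \cite{JO}. To our knowledge, no earlier work characterizes the maps that have a uniform bound.

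The contribution of this paper is such a characterization. Our main result, Theorem~\ref{thm:main}, shows that for $r\ge2$ there are $c,\tau>0$ with
\[
c\cdot\dist(X,\cS_b)\le f_b(X)^\tau+f_b(X)\quad\text{for all }X\in\R^{m\times n},\ b\in\cB
\]
if and only if (I) or (S) holds. The right-hand side can then be replaced by $f_b(X)^{1/2}$. If both conditions fail, no exponent $\tau>1/4$ is uniform in $b$, even for small $X$ and $b$. This applies to every pattern in matrix completion with an observed and an unobserved entry, and to every map with $rm<\rank\cA<\min\{2r,n\}m$. For $r=1$ the dichotomy fails precisely when $m$ and $n$ are even and at least $4$. Complex and quaternionic multiplication give counterexamples, and in every counterexample the nonzero solution sets are homeomorphic to $\mathbb{RP}^1$ or $\mathbb{RP}^3$.

The proof first shows that a uniform bound forces $\cA$ to have constant rank on the manifold of rank-$r$ matrices. If this rank is not maximal, a Grassmannian is partitioned into smaller Grassmannians, and a Pontryagin class excludes the partition when $r\ge2$. The idea of drawing topological restrictions from the fibers of a degenerate Gauss map is borrowed from submanifold geometry \cite{Ferus,IKM}.

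\section{Notation and Preliminaries}

We use the trace inner product and the Frobenius norm $\|\cdot\|$. The column space and row space of $X$ are $\col X$ and $\row X$, and its singular values are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$. The set of matrices of rank at most $k$ is $\cM_k$, and $\cM:=\cM_r$. Thus the first term of $f_b$ is $\dist(X,\cM)^2$. The unit sphere of $\R^p$ is $\Sph^{p-1}$, and $G_r(P)$ is the Grassmannian of $r$-dimensional subspaces of a vector space $P$.

We assume that $\cA\neq0$ and, without loss of generality, that $\cA$ is onto $\R^l$. Let $L$ be its operator norm, and put
\[
K:=\ker\cA,\qquad W:=K^\perp=\cA^*(\R^l).
\]
For $U\in G_r(\R^m)$ and $V\in G_r(\R^n)$, let
\[
T_{U,V}:=\{Z_1+Z_2\mid \col Z_1\subset U,\ \row Z_2\subset V\}.
\]
This is the tangent space of $\cM$ at any $X$ with $\col X=U$ and $\row X=V$. Its orthogonal complement is $\{A\mid U\subset\ker A^\top,\ V\subset\ker A\}$. Setting $K_{U,V}:=K\cap T_{U,V}$ and $W_{U,V}:=W\cap T_{U,V}^\perp$, we have
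\[
\dim\cA(T_{U,V})=r(m+n-r)-\dim K_{U,V}=l-\dim W_{U,V}.
\]
When $r=1$, we index these spaces by nonzero vectors $u,v$ spanning $U,V$.

The union of all $T_{U,V}$ is $\cM_{2r}$, and the union of all $T_{U,V}^\perp$ is $\cM_{n-r}$. Hence (I) says that all $K_{U,V}$ vanish, and (S) says that all $W_{U,V}$ vanish. We say that $\cA$ has \emph{constant rank} if $\dim\cA(T_{U,V})$ does not depend on $(U,V)$. In that case $K_{U,V}$ and $W_{U,V}$ form real analytic vector bundles. We call $\cA$ \emph{deficient} if it has constant rank but satisfies neither (I) nor (S). For a deficient map, $K_{U,V}\ne0$ and $W_{U,V}\ne0$ for all $(U,V)$.

If $\cA$ has constant rank, let $\mu$ be the minimum over $(U,V)$ of the smallest nonzero singular value of $\cA|_{T_{U,V}}$. By continuity and compactness, $0<\mu\le L$. Under (S),
\begin{equation}\label{eq:mu}
\mu=\min_{\|y\|=1}\dist(\cA^*y,\cM_{n-r}).
\end{equation}

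We need three classical facts from topology.

\begin{lemma}\label{lem:top}
\begin{itemize}
\item[\rm(i)] Let $\gamma$ be the tautological bundle over $G_r(\R^p)$. If $r\ge2$, $p\ge r+2$ and $k\ge1$, then $\gamma^{\oplus k}$ is not trivial.
\item[\rm(ii)] If the tangent bundle of $\Sph^{p-1}$ has a subbundle of rank between $1$ and $p-2$, then $p$ is even and $p\ge4$.
\item[\rm(iii)] If $\Sph^{n-1}$ is the total space of a smooth fiber bundle with fiber $\Sph^{d-1}$, where $1<d<n$, then $d\in\{2,4\}$ or $(d,n)=(8,16)$.
\end{itemize}
\end{lemma}
\begin{proof}
We use standard properties of characteristic classes \cite{MS}.

(i) Map the quadric $Q=\{[z]\in\mathbb{CP}^3\mid z^\top z=0\}$ to $G_r(\R^p)$ by $[z]\mapsto\operatorname{span}(\operatorname{Re}z,\operatorname{Im}z)\oplus\R^{r-2}$. The pullback of $\gamma$ is the sum of a trivial bundle and the real bundle underlying $\mathcal O(-1)$. So the pullback of $\gamma^{\oplus k}$ has first Pontryagin class $k\,c_1(\mathcal O(-1))^2$, whose value on $[Q]$ is $2k\ne0$.

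(ii) Here $p\ge3$, so the sphere is simply connected, and the subbundle and its complement are orientable. Their Euler classes lie in zero cohomology groups. The Euler characteristic of $\Sph^{p-1}$ therefore vanishes.

(iii) This is due to Browder \cite{Browder}, and rests on Adams' theorem \cite{Adams}.
\end{proof}

\section{Characterizing the Uniform Error Bound}

We begin with the weakest uniform bound under consideration.

\begin{proposition}\label{prop:necessary}
Suppose that there are $c,\epsilon>0$ and $\tau>1/4$ such that $c\cdot\dist(X,\cS_b)\le f_b(X)^\tau$ whenever $\|X\|<\epsilon$, $b\in\cB$ and $\|b\|<\epsilon$. Then $\cA$ has constant rank.
\end{proposition}
\begin{proof}
Put $\alpha=2\tau>1/2$. Given $(U,V)$, choose $X_0$ with these column and row spaces and with $\|X_0\|,\|\cA(X_0)\|<\epsilon$. Let $k=\dim\cA(T_{U,V})$. Move the origin of $\R^l$ to $\cA(X_0)$, and take orthonormal coordinates $(x,y)\in\R^k\times\R^{l-k}$ with the first factor parallel to $\cA(T_{U,V})$. By the inverse function theorem, $\cM$ has a smooth bi-Lipschitz chart $(x,z)\in\Omega$ centered at $X_0$, with $\Omega$ a ball, in which $\cA$ takes the form
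\[
F(x,z)=(x,h(x,z)),\qquad h(0)=0,\quad Dh(0)=0,\quad \|D^2h\|\le M.
\]
The hypothesis gives $C,\eta>0$ with the following property. If $\|(x,z)\|\le\eta$, $b\in\cB$ and $\|b\|\le\eta$, then there is $(x',z')\in\Omega$ with
\begin{equation}\label{eq:lift}
F(x',z')=b,\qquad \|(x',z')-(x,z)\|\le C\|b-F(x,z)\|^\alpha .
\end{equation}
Choose $\rho>0$ so small that $2\rho\le\eta$, $C(2\rho)^\alpha\le\eta$ and $MC^2(2\rho)^{2\alpha-1}\le1/2$. Let $\cB_\rho=\{b\in\cB\mid\|b\|\le2\rho\}$.

Apply \eqref{eq:lift} at the center of the chart. Every $b=(x,y)\in\cB_\rho$ has a preimage of norm at most $C\|b\|^\alpha\le\eta$, so $\cB_\rho$ is compact. Moreover, $\|y\|\le MC^2\|b\|^{2\alpha}\le\|b\|/2$, and hence $\|y\|\le\|x\|$.

Fix $x$ with $\|x\|\le\rho$. Suppose that the compact slice $\Sigma=\{y\mid(x,y)\in\cB_\rho\}$ has diameter $\delta>0$, attained at $y,y'$. Then $\delta\le2\rho$. Write $y=h(x,z)$ with $\|(x,z)\|\le\eta$. Since $\|(x,y)\|<2\rho$, we have $h(x,\tilde z)\in\Sigma$ for $\tilde z$ near $z$. So $z$ is a local maximizer of $\|h(x,\cdot)-y'\|^2$, and $y'-y$ is orthogonal to the range of $D_zh(x,z)$. By \eqref{eq:lift}, $y'=h(x,z')$ with $\|z'-z\|\le C\delta^\alpha$. Taylor's formula gives
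\[
\delta^2=\langle y'-y,\,h(x,z')-h(x,z)\rangle\le MC^2\delta^{1+2\alpha}\le\delta^2/2,
\]
a contradiction.

Thus $h$ does not depend on $z$ near the origin, and $F$ has rank $k$ there. It follows that $\dim\cA(T_{U,V})$ is locally constant on the connected space $G_r(\R^m)\times G_r(\R^n)$.
\end{proof}

To study maps of constant rank, we introduce the subspaces
\[
P(U,V):=\bigcap_{A\in W_{U,V}}\ker A^\top\subset\R^m .
\]
If $\cA$ is deficient, all of them are proper.

\begin{lemma}\label{lem:key}
Let $\cA$ have constant rank.
\begin{itemize}
\item[\rm(i)] If $A\in W_{U,V}$ and $Z\in K_{U,V}$, then $AZ^\top=0$ and $A^\top Z=0$. In particular, $U+\col Z\subset P(U,V)$.
\item[\rm(ii)] If $U'\in G_r(P(U,V))$, then $P(U',V)=P(U,V)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $G\in\R^{m\times m}$, put $U_t=e^{tG}U$ and choose a smooth curve $A_t\in W_{U_t,V}$ with $A_0=A$. Since $e^{tG}Z\in T_{U_t,V}$, we have $\langle A_t,e^{tG}Z\rangle=0$. Differentiation at $t=0$ gives
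\[
\langle\dot A_0,Z\rangle+\langle AZ^\top,G\rangle=0 .
\]
The first term vanishes because $\dot A_0\in W$ and $Z\in K$. As $G$ is arbitrary, $AZ^\top=0$. Varying $V$ in the same way gives $A^\top Z=0$.

(ii) We have $W_{U,V}\subset W_{U',V}$, and the two spaces have the same dimension.
\end{proof}

\begin{lemma}\label{lem:rank}
If $\cA$ is deficient, then every nonzero matrix in $K$ has rank at least $2r$.
\end{lemma}
\begin{proof}
Suppose that $Z\in K$ has rank $j$ with $1\le j\le 2r-1$. Split its singular value decomposition as $Z=Z_1+Z_2$, where $\rank Z_1=\max\{j-r,0\}$ and $1\le\rank Z_2\le r$. Choose $V\in G_r(\R^n)$ containing $\row Z_2$, and $u_0\in\col Z\setminus\col Z_1$. Choose an $(r-1)$-dimensional subspace $U_1\supset\col Z_1$ with $u_0\notin U_1$, and put $U_*=U_1+\R u_0$.

For any $u\notin U_1$, the space $U=U_1+\R u$ satisfies $Z\in K_{U,V}$. By Lemma~\ref{lem:key}, $U_*\subset P(U,V)$, and so $u\in P(U,V)=P(U_*,V)$. Hence $P(U_*,V)=\R^m$, a contradiction.
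\end{proof}

The next proposition is the central step.

\begin{proposition}\label{prop:rigid}
If $\cA$ is deficient, then $r=1$, and $m$ and $n$ are even and at least $4$.
\end{proposition}
\begin{proof}
Fix $V$, and put $\Phi(U)=P(U,V)$ and $p=\min_U\dim\Phi(U)$. Since $K_{U,V}\ne0$, Lemmas~\ref{lem:key} and~\ref{lem:rank} give $2r\le p<m$. Using a local frame of $W_{U,V}$, we can write $\Phi(U)$ as the kernel of a matrix depending smoothly on $U$. Therefore $O=\{U\mid\dim\Phi(U)=p\}$ is open, and $\Phi:O\to G_p(\R^m)$ is smooth. By Lemma~\ref{lem:key}(ii), its fiber through $U$ is the whole Grassmannian $G_r(\Phi(U))$.

Let $U_t$ be a curve through $U\in O$ with velocity $\xi\in\Hom(U,\R^m/U)$. A smooth curve $u_t\in U_t$ also lies in $\Phi(U_t)$, so
\begin{equation}\label{eq:dphi}
D\Phi_U(\xi)\,u\equiv\xi u\pmod{\Phi(U)}\qquad\text{for all }u\in U .
\end{equation}
Thus $\ker D\Phi_U$ is contained in $\Hom(U,\Phi(U)/U)$, which is the tangent space of the fiber. The reverse inclusion is clear. So $D\Phi$ has rank $r(m-p)$ throughout $O$.

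Fix a fiber $G_r(P)$. By the constant rank theorem, $\Phi$ maps a neighborhood of any of its points submersively onto a submanifold through $P$. The image of $D\Phi_U$ in $T_PG_p(\R^m)$ is therefore locally constant along the fiber. The fiber is connected, so this image is a fixed vector space, and $D\Phi$ trivializes the normal bundle of $G_r(P)$ in $G_r(\R^m)$. But this normal bundle is
\[
\Hom(\gamma,\R^m/P)\cong\gamma^{\oplus(m-p)} .
\]
If $r\ge2$, then $p\ge2r\ge r+2$, which contradicts Lemma~\ref{lem:top}(i). Hence $r=1$.

Now fix a unit vector $v$. For $u\in\Sph^{m-1}$, each $Z\in K_{u,v}$ has a unique expression $Z=uy^\top+xv^\top$ with $x\perp u$. The linear map $Z\mapsto x$ is injective by Lemma~\ref{lem:rank}. Its image lies in $P(u,v)\cap u^\perp$ by Lemma~\ref{lem:key}(i). These images form a subbundle of the tangent bundle of $\Sph^{m-1}$ of rank between $1$ and $m-2$. By Lemma~\ref{lem:top}(ii), $m$ is even and at least $4$. The same argument with rows and columns exchanged applies to $n$.
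\end{proof}

In the remaining sizes deficient maps do exist, and we can identify their solution sets.

\begin{proposition}\label{prop:exceptional}
Let $r=1$.
\begin{itemize}
\item[\rm(i)] If $d\in\{2,4\}$, and $m,n$ are multiples of $d$ larger than $d$, then there is a deficient map with $\dim K_{u,v}=d-1$.
\item[\rm(ii)] If $\cA$ is deficient and $\dim K_{u,v}=d-1$, then $d\in\{2,4\}$, and $\cS_b$ is homeomorphic to $\mathbb{RP}^{d-1}$ for every nonzero $b\in\cB$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $\beta(u,v)=\cA(uv^\top)$ and $R_v=\beta(\R^m,v)$, so that $\cA(T_{u,v})=\beta(u,\R^n)+R_v$.

(i) Let $\mathbb F$ be $\mathbb C$ or $\mathbb H$, of real dimension $d$. Identify $\R^m=\mathbb F^{m/d}$ and $\R^n=\mathbb F^{n/d}$, and define $\cA$ by $\beta(u,v)=(u_iv_j)_{i,j}$. Then $l=mn/d$. For nonzero $u,v$, the equation $\beta(u,y)=\beta(x,v)$ holds exactly when $x=uq$ and $y=qv$ for some $q\in\mathbb F$. Hence $\dim\cA(T_{u,v})=m+n-d$. This is less than $\dim T_{u,v}=m+n-1$, and it is less than $l$ because $(m-d)(n-d)>0$.

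(ii) By Lemma~\ref{lem:rank}, $\beta(u,v)\ne0$ for nonzero $u,v$. As $\dim\cA(T_{u,v})=m+n-d$, the space
\[
E(u,v):=\{y\in\R^n\mid\beta(u,y)\in R_v\}
\]
has dimension $d$. It contains $v$ and depends smoothly on $(u,v)$. Lemma~\ref{lem:key}(i), applied to matrices $uy^\top-xv^\top\in K$, shows that
\begin{equation}\label{eq:Eker}
E(u,v)\subset\ker A\quad\text{for all }A\in W_{u,v}.
\end{equation}
In particular, $1<d<n$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:partition}
E(u,y)=E(u,v)\quad\text{for all nonzero }y\in E(u,v).
\end{equation}
The triples $(u,v,A)$ with $u,v$ unit vectors and $A\in W_{u,v}$ form a connected analytic manifold. So $\rank A$ takes its maximum $s$ on a dense subset. By continuity of $E$, it suffices to prove \eqref{eq:partition} when $W_{u,v}$ contains a matrix $A$ of rank $s$.

We use a standard argument for spaces of matrices of bounded rank (cf.\ \cite{Flanders}). Since $n\le m$, any matrix of $W$ with nonzero kernel occurs in some triple, and so has rank at most $s$. Let $0\ne y\in\ker A$, and let $A'\in W$ satisfy $A'y=0$. Then $A+tA'$ has rank $s$ for small $t$, so $A'$ is tangent at $A$ to the manifold of rank-$s$ matrices. Hence $u^\top A'y'=0$ for all $y'\in\ker A$. The matrices $A'$ in question form the orthogonal complement of $K+\R^my^\top$. Thus $uy'^\top\in K+\R^my^\top$, that is, $y'\in E(u,y)$. Together with \eqref{eq:Eker}, this gives $E(u,y)=\ker A$ for every nonzero $y\in\ker A$, including $y=v$. The claim follows.

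\emph{Step 2.} Let $b=\beta(u,v)\ne0$. For $y\ne0$, the equation $\beta(x,y)=b$ has a solution $x$, necessarily unique, exactly when $v\in E(u,y)$. By \eqref{eq:partition} this means $y\in E(u,v)$. So $X\mapsto\row X$ is a continuous bijection from $\cS_b$ onto the projective space of $E(u,v)$. It is a homeomorphism, because $K\cap\cM=\{0\}$ makes $\cS_b$ compact.

\emph{Step 3.} Fix $u$. By \eqref{eq:partition}, the fibers of the map $v\mapsto E(u,v)$ on $\Sph^{n-1}$ are great $(d-1)$-spheres, and the map is open onto its image. It has constant rank by the calculation \eqref{eq:dphi}. Hence its image is a manifold, and the map is a proper submersion onto it, so a fiber bundle. By Lemma~\ref{lem:top}(iii), it remains to show that $n=2d$ implies $d\le4$.

\emph{Step 4.} Let $n=2d$ and fix $v\neq0$. Consider the nonzero $A\in W$ with $Av=0$. For any nonzero $u\in\ker A^\top$, the kernel of $A$ is a union of spaces $E(u,y)$ by \eqref{eq:Eker}. Two different ones would span $\R^n$ by \eqref{eq:partition}. So $\ker A=E(u,v)$ and $\rank A=d$.

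Suppose that two such matrices $A_1,A_2$ have different kernels. Then $\ker A_1^\top\cap\ker A_2^\top=0$. Their column spaces span $\R^m$, and are complementary because $m\ge2d$. Thus $\ker(A_1+A_2)=\ker A_1\cap\ker A_2$ contains $v$ and has dimension less than $d$, which is impossible. Since every $W_{u,v}$ is nonzero, $E(u,v)=E(v)$ does not depend on $u$.

For $y\in E(v)$ there is now a unique $\phi\in\R^{m\times m}$ with $\beta(u,y)=\beta(\phi u,v)$ for all $u$. These matrices form a $d$-dimensional space $\cD_v$, which contains the identity and whose nonzero elements are invertible. If $E(v_1)\ne E(v_2)$, then $\R^n=E(v_1)\oplus E(v_2)$ and $R_{v_1}\cap R_{v_2}=0$. Let $\phi\in\cD_{v_1+v_2}$ correspond to $y_1+y_2$, where $y_i\in E(v_i)$. Then
\[
\beta(\phi u,v_1)-\beta(u,y_1)=\beta(u,y_2)-\beta(\phi u,v_2)\in R_{v_1}\cap R_{v_2}=0 .
\]
By dimension, $\cD_{v_1}=\cD_{v_1+v_2}=\cD_{v_2}$. It follows that $\cD_v=\cD$ does not depend on $v$. For nonzero $\phi,\psi\in\cD$ there are then $y,y'\in E(v)$ with
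\[
\beta(\phi\psi u,v)=\beta(\psi u,y)=\beta(u,y')\quad\text{for all }u,
\]
so $\phi\psi\in\cD$. Thus $\cD$ is an associative real division algebra, and Frobenius' theorem gives $d\le4$.
\end{proof}

We now return to error bounds and show that constant rank is sufficient. Under (I) and (S) the argument is standard. It uses the Ekeland-type penalization of \cite{Ioffe} and the projection onto the tangent cone of $\cM$ from \cite{SU}.

\begin{proposition}\label{prop:sufficient}
If $\cA$ has constant rank, there is $H>0$ such that
\[
\dist(X,\cS_b)\le(1+HL)\,\dist(X,\cM)+H\|\cA(X)-b\|
\]
for all $X\in\R^{m\times n}$ and $b\in\cB$. Under {\rm(I)} or {\rm(S)}, one can take $H=1/\mu$.
\end{proposition}
\begin{proof}
By projecting $X$ onto $\cM$, it suffices to prove $\dist(X,\cS_b)\le H\delta$ for $X\in\cM$, where $\delta=\|\cA(X)-b\|$. Fix $X'\in\cS_b$. Under (I), the matrix $X-X'$ lies in some $T_{U,V}$, so $\mu\|X-X'\|\le\delta$.

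In the other cases, take $0<\lambda<\mu$, and let $Y$ minimize
\[
\psi(Y):=\|\cA(Y)-b\|+\lambda\|Y-X\|
\]
over $\cM$. Put $e=\cA(Y)-b$. Then $\|e\|\le\delta$ and $\|Y-X\|\le\delta/\lambda$.

Assume (S), and suppose that $e\ne0$. Let $s=\rank Y$ and $A=\cA^*e/\|e\|$. Write $A=A_1+A_2$, with $A_1$ tangent and $A_2$ normal at $Y$ to the manifold of rank-$s$ matrices. Then $\rank A_2\le n-s$. Let $A_3$ consist of the first $r-s$ terms of a singular value decomposition of $A_2$, and put $\Delta=A_1+A_3$. The matrix $A-\Delta$ is orthogonal to $\Delta$ and has rank at most $n-r$, so $\|\Delta\|\ge\mu$ by \eqref{eq:mu}. Take a curve $Y_t$ of rank-$s$ matrices through $Y$ with velocity $-A_1$. Along $Y_t-tA_3\in\cM$, the right derivative of $\psi$ at $t=0$ is at most $-\|\Delta\|^2+\lambda\|\Delta\|<0$, a contradiction. Hence $Y\in\cS_b$, and we let $\lambda\to\mu$.

Finally, let $\cA$ be deficient, so that $r=1$, and take $\lambda=\mu/4$. We claim that
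\begin{equation}\label{eq:small}
0<\|e\|\le\frac{\mu^2}{4L}\|Y\|
\end{equation}
is impossible. Assume \eqref{eq:small}, and write $Y=uv^\top$ and $X'=u'v'^\top$ with $\|u\|=\|v'\|=1$. Since $Y-X'\in T_{u,v'}$, the definition of $\mu$ gives
\[
e=\cA(uy^\top+xv'^\top),\qquad x\perp u,\qquad \|y\|\le\frac{\|e\|}{\mu}\le\frac{\mu}{4L}\|v\| .
\]
Put $w=v-y$, so that $\|w\|\ge\frac34\|v\|>0$. The matrix $uw^\top-(u'+x)v'^\top$ lies in $K_{u,v'}$. By Lemma~\ref{lem:key}(i), every $A\in W_{u,v'}$ satisfies $Aw=0$. Hence $W_{u,v'}=W_{u,w}$ by dimension, and taking orthogonal complements gives $\cA(T_{u,v'})=\cA(T_{u,w})$. We can therefore write
\[
e=\cA(uy_1^\top+x_1w^\top),\qquad x_1\perp u,\qquad\|uy_1^\top+x_1w^\top\|\le\|e\|/\mu .
\]
The matrix $\Delta=uy_1^\top+x_1v^\top$ is tangent to $\cM$ at $Y$. It differs from $uy_1^\top+x_1w^\top$ by $x_1y^\top$, and
\[
\|x_1y^\top\|\le\frac{\|e\|}{\mu}\cdot\frac{\|y\|}{\|w\|}\le\frac{\|e\|}{3L}.
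\]
So $\|\cA(\Delta)-e\|\le\|e\|/3$ and $\|\Delta\|\le4\|e\|/(3\mu)$. Along a curve in $\cM$ with velocity $-\Delta$, the right derivative of $\psi$ is at most $-\frac23\|e\|+\frac13\|e\|<0$. This proves the claim.

Thus either $Y\in\cS_b$, and we are done, or $\|Y\|\le4L\delta/\mu^2$. By Lemma~\ref{lem:rank}, there is $\nu>0$ with $\|\cA(Z)\|\ge\nu\|Z\|$ on $\cM$. Hence $\nu\|X'\|\le\|b\|\le L\|Y\|+\delta$. In the second case, therefore, $\|X-X'\|\le\|X-Y\|+\|Y\|+\|X'\|\le H\delta$, with $H$ depending only on $\mu,\nu,L$.
\end{proof}

Combining these propositions gives the main result.

\begin{theorem}\label{thm:main}
Let $1\le r<n\le m$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] There is $c>0$ such that $c\cdot\dist(X,\cS_b)\le f_b(X)^{1/2}$ for all $X\in\R^{m\times n}$ and $b\in\cB$.
\item[\rm(b)] There are $c,\tau>0$ such that $c\cdot\dist(X,\cS_b)\le f_b(X)^\tau+f_b(X)$ for all $X\in\R^{m\times n}$ and $b\in\cB$.
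\item[\rm(c)] There are $c,\epsilon>0$ and $\tau>1/4$ such that $c\cdot\dist(X,\cS_b)\le f_b(X)^\tau$ whenever $\|X\|<\epsilon$, $b\in\cB$ and $\|b\|<\epsilon$.
\item[\rm(d)] $\cA$ has constant rank.
\end{itemize}
Unless $r=1$ and $m,n$ are both even and at least $4$, they are also equivalent to
\begin{itemize}
\item[\rm(e)] $\cA$ satisfies {\rm(I)} or {\rm(S)}.
\end{itemize}
For each excluded triple $(m,n,r)$, statement {\rm(e)} implies {\rm(a)--(d)}, but the converse fails. If $\cA$ satisfies {\rm(a)--(d)} and not {\rm(e)}, then the sets $\cS_b$ with $0\ne b\in\cB$ are all homeomorphic to $\mathbb{RP}^1$ or all homeomorphic to $\mathbb{RP}^3$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b) and (c). For $t>0$ we have $\cS_{tb}=t\cS_b$ and $f_{tb}(tX)=t^2f_b(X)$. If (b) holds and $f_b(X)>0$, apply it to $(tX,tb)$ with $t=f_b(X)^{-1/2}$. This gives (a) with constant $c/2$. Proposition~\ref{prop:necessary} shows that (c) implies (d), and Proposition~\ref{prop:sufficient} shows that (d) implies (a). We saw in Section~2 that (e) implies (d). The remaining assertions are Propositions~\ref{prop:rigid} and~\ref{prop:exceptional}.
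\end{proof}

The theorem excludes a uniform bound for large classes of maps.

\begin{corollary}
Statements {\rm(a)--(c)} fail in each of the following cases:
\begin{itemize}
\item[\rm(i)] $r\ge2$ and $rm<l<\min\{2r,n\}m$;
\item[\rm(ii)] $r\ge1$ and $\cA$ samples a nonempty proper subset of the entries.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Under (I), $\cA$ is injective on the matrices supported on the first $\min\{2r,n\}$ columns, so $l\ge\min\{2r,n\}m$. Under (S), $W$ contains no nonzero matrix supported on the first $n-r$ columns, so $l\le rm$.

(ii) Both $K$ and $W$ contain a matrix of rank one. So (I) and (S) fail, and $\cA$ is not deficient by Lemma~\ref{lem:rank}. Hence (d) fails.
\end{proof}

Finally, the threshold in (c) cannot be lowered for any $m,n,r$.

\begin{proposition}
The map $\cA(X)=X_{11}$ does not have constant rank. Nevertheless, for every $R>0$ there is $c>0$ such that $c\cdot\dist(X,\cS_b)\le f_b(X)^{1/4}$ whenever $\|X\|\le R$ and $|b|\le R$.
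\end{proposition}
\begin{proof}
The first assertion is case (ii) above. For the second, projection onto $\cM$ reduces the claim to $X\in\cM$. Write $X=FG^\top$, where $F$ and $G$ have $r$ columns and spectral norm $\sigma_1(X)^{1/2}$. Write their first rows as $p+q$ and $p-q$, so that $X_{11}=\|p\|^2-\|q\|^2$. Let $\delta=|X_{11}-b|$. By moving $p$ or $q$ a distance at most $\sqrt\delta$, we can increase its squared norm by $\delta$ and reach $\cS_b$. Thus $\dist(X,\cS_b)\le2\sqrt{R\delta}+\delta$, where $\delta=\sqrt{2f_b(X)}\le2R$.
\end{proof}

\section{Conclusion}

We have shown that a rank-constrained affine system has a global error bound, uniform in the right-hand side, exactly when its linear map has constant rank on the manifold of rank-$r$ matrices. For $r\ge2$ this forces the map to be injective or a submersion. For all other maps, a uniform exponent on a neighborhood of the origin cannot exceed $1/4$. In the exceptional rank-one sizes we have determined the topology of the solution sets, but we have not obtained a normal form for the maps. Whether each deficient map factors through a complex or quaternionic outer product remains open.

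\end{document}
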